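\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PR}{\mathrm{P}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\bs}{{\bm{s}}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\hH}{\hat{\mathcal{H}}}
\newcommand{\hL}{\hat{\mathcal{L}}}

\title{The Optimal Number of Evaluations for Finding a Reliable Level Set\\ under Input Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A machine whose inputs fluctuate around their nominal values is reliable at a given setting if its output meets a specification with high probability. Iwazaki, Inatsu and Takeuchi proposed a Gaussian process method for identifying the reliable settings from noisy tests in which the inputs fluctuate as well. Under four regularity conditions they proved that it stops after finitely many tests, without a bound on their number. We determine how many tests the problem requires. With a new classification rule, any acquisition function classifies $N$ settings with tolerance $\epsilon$ and failure probability $\delta$ after
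\[
O\left(\frac{\sigma^2N^2}{v\,\epsilon^3\delta}+\frac{N}{\epsilon^2}\log\frac{2N}{\delta}\right)
\]
tests in expectation, where $\sigma^2$ is the noise variance and $v$ is a lower bound on the prior variance. The bound holds for every kernel and in every dimension, contains no information gain, and does not require the input distributions to be known. A lower bound shows that, in the worst case over priors and input distributions, it is optimal up to a constant factor in $N,\epsilon,\delta$ and $\sigma^2/v$ jointly. For known input distributions, a second method replaces $N$, up to logarithmic factors, by the integral of the pointwise maximum of the input densities.
\end{abstract}

\section{Introduction}\label{sec:intro}
Before a machine is put into service, its manufacturer has to find out at which settings it works. Each test is costly, and the input that the machine receives is seldom exactly the one requested. A setting should therefore be accepted only if the output stays below a threshold $h$ with probability greater than a level $\alpha$ under this fluctuation. Iwazaki, Inatsu and Takeuchi \cite{IIT19} named this problem \emph{Input Uncertain Reliable Level Set Estimation (IU-rLSE)} and treated it with a Gaussian process (GP) prior on the response $f$. They proved that their method is accurate when it stops (their Theorem 4.1), and that it stops with probability one (their Theorem 4.2). The second result assumes forced random exploration, a margin condition on the posterior mean, continuity of the kernel, and equicontinuity of the posterior variances. It does not say how long one has to wait.

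The usual way to a quantitative statement is to show that $f$ is learned pointwise, which becomes slower as the kernel gets rougher or the dimension grows. Two elementary alternatives also fail. One cannot remove the noise by repeating a test at the same realised input, because that input cannot be requested again. Nor is it enough to ignore the inputs and deconvolve the outputs, because nonparametric Gaussian deconvolution has logarithmic rates \cite{Fan91}.

We show that a polynomial number of tests nevertheless suffices, uniformly over kernels. At the inputs that have been observed, the posterior covariance matrix of $f$ is at most $\sigma^2\bm I$. This forces the \emph{fraction} of these inputs with $f\le h$ to concentrate, even if no single one of them can be classified. The resulting bound is optimal in the worst case.

\paragraph{Related Work}
Level set estimation (LSE) with GPs was developed in \cite{Bryan06,Gotovos13,Zanette18}, and a stopping criterion with a posterior accuracy guarantee is given in \cite{Ishibashi25}. For the probability that a GP is below a threshold, consistency of sequential designs is studied in \cite{Bect19}, and credible intervals based on the integrated misclassification probability are given in \cite{Sorokin23}.

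The closest quantitative results concern a function $f(\bx,\bm w)$ with a random environmental variable $\bm w\in\Omega$. They involve the maximum information gain $\kappa_T$ of the kernel \cite{Srinivas10}. When $\bm w$ can be chosen in the tests, the termination bound of \cite{IIT21} for $N$ candidates requires $T/\kappa_T$ to be at least of order $N^2\epsilon^{-5}\delta^{-2}$. The bound of \cite{Inatsu21}, for a distributionally robust version with finite $\Omega$, requires order $N^2|\Omega|^2\epsilon^{-4}\delta^{-2}$. For chance-constrained optimization, \cite{Inatsu22} also allows $\bm w$ to be uncontrollable. That bound is at least of order $\epsilon^{-8}$ and depends on $\kappa_T$, on $|\Omega|$ and on the smallest probability of a point of $\Omega$. The regret bounds for general robustness measures in \cite{Inatsu25} depend on $\kappa_T$ as well. We know of no earlier bound for IU-rLSE that is uniform over kernels, and of no earlier lower bound.

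Several of our tools are borrowed. Shifting the threshold, and paying for the shift by the bounded prior density of $f(\bs)$, is an idea of \cite{IIT21}. Replacing the input distribution by a sample is standard in reliability analysis \cite{Echard11}. Our credible interval applies Marton's coupling argument \cite{Marton96} to Talagrand's transportation inequality \cite{Talagrand96}. Our second method uses the weights of multiple importance sampling \cite{Veach95}, regularised as in \cite{Neu15}, and a potential argument of the kind used for coverability in reinforcement learning \cite{Xie23}.

\paragraph{Contribution}
\begin{itemize}
\item We give a closed-form interval for the reliability whose expected width is bounded uniformly over kernels.
\item With this interval, every acquisition function attains the accuracy of \cite{IIT19} with an explicit bound on the number of evaluations (Theorems \ref{thm:acc} and \ref{thm:conv}). The four conditions of \cite{IIT19} are replaced by a lower bound on the prior variance, and the input distributions may be unknown.
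\item We prove a matching lower bound for all algorithms, with no logarithmic gap (Theorem \ref{thm:lower}).
\item For known, overlapping input distributions, we reduce the dependence on the number of candidates to a polylogarithmic one (Theorem \ref{thm:overlap}).
\end{itemize}

\section{Preliminaries}
Let $\D\subset\R^d$ be a Borel set, let $f:\D\to\R$ be unknown, and let $\X$ be a set of $N$ candidate points. Each $\bx\in\X$ has an input density $g_\bx$ with respect to a $\sigma$-finite measure $d\bs$ on $\D$. At trial $t$ the algorithm selects $\bx_t\in\X$. An input $\bs_t\sim g_{\bx_t}$ is drawn afresh, and the algorithm observes $\bs_t$ and $y_t=f(\bs_t)+\varrho_t$. The noise $\varrho_t\sim\mathcal N(0,\sigma^2)$ is independent and $\sigma>0$. Environmental variables are the special case $\bs=(\bx,\bm w)$.

Given $h\in\R$ and $\alpha\in(0,1)$, the reliability and the reliable set are
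\[
p^*_\bx=\int_\D\1[f(\bs)\le h]\,g_\bx(\bs)\,d\bs,\qquad \mathcal H=\{\bx\in\X\mid p^*_\bx>\alpha\}.
\]
After a random number $T$ of trials the algorithm returns a partition $(\hH,\hL)$ of $\X$, in which $\hH$ estimates $\mathcal H$. We fix a tolerance $\epsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$.

\subsection{Gaussian Process}
As in \cite{IIT19}, $f$ is drawn from a known prior $\mathcal{GP}(0,k)$. We take $f$ to be jointly measurable, so that $p^*_\bx$ is defined. Our only other assumption, in force throughout, is the following.
\begin{description}
\item[(A)] There is $v>0$ such that $k(\bs,\bs)\ge v$ for all $\bs\in\D$.
\end{description}
Every nonzero stationary kernel satisfies (A), which is also assumed in \cite{IIT21,Inatsu21,Inatsu22}. It implies that the prior density of $f(\bs)$ is at most $(2\pi v)^{-1/2}$. We write
\[
\Lambda=\frac{\sigma^2}{v\,\epsilon^3}.
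\]

The symbols $\PR$ and $\E$ refer to the joint law of $f$, the inputs, the noise and the algorithm's internal randomness. Let $\F_t$ be generated by that internal randomness and the first $t$ trials, and let $\PR_t,\E_t$ denote conditioning on $\F_t$. Under $\PR_t$, the function $f$ is a GP with mean and covariance
\[
\mu_t(\bs)=\bm k_t(\bs)^\top(\bm K_t+\sigma^2\bm I)^{-1}\bm y_t,\qquad
k_t(\bs,\bs')=k(\bs,\bs')-\bm k_t(\bs)^\top(\bm K_t+\sigma^2\bm I)^{-1}\bm k_t(\bs').
\]
Here $\bm k_t(\bs)=(k(\bs_i,\bs))_{i\le t}$, $\bm K_t=(k(\bs_i,\bs_j))_{i,j\le t}$ and $\bm y_t=(y_i)_{i\le t}$. With $\sigma_t^2(\bs)=k_t(\bs,\bs)$ and the standard normal distribution function $\Phi$, put
\[
\Phi_t(\bs;c)=\PR_t(f(\bs)\le c)=\Phi\left(\frac{c-\mu_t(\bs)}{\sigma_t(\bs)}\right).
\]

\section{Proposed Method}
Given an interval $[l,u]$ for $p^*_\bx$, we use the following rule, and never revise a label:
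\begin{equation}\label{eq:rule}
\text{put $\bx$ in $\hH$ if } l\ge\alpha-\epsilon;\qquad\text{otherwise put $\bx$ in $\hL$ if } u\le\alpha+\epsilon.
\end{equation}
A point stays unclassified only if $u-l>2\epsilon$.

The interval of \cite{IIT19} is
\begin{equation}\label{eq:old}
\E_t[p^*_\bx]\pm\beta^{1/2}\gamma_t(\bx),\qquad
\gamma_t^2(\bx)=\int_\D\Phi_t(\bs;h)\{1-\Phi_t(\bs;h)\}\,g_\bx(\bs)\,d\bs.
\end{equation}
Since $\gamma_t^2(\bx)$ bounds the posterior variance of $p^*_\bx$, this interval misses $p^*_\bx$ with posterior probability at most $1/\beta$. On its own it cannot give a bound that is uniform over kernels. To see this, let $h=0$, and let $g_\bx$ be uniform on $m$ cells of equal size on which $f$ takes independent $\mathcal N(0,1)$ values. For $t\le m/2$ at least half of the cells are unvisited, so $\gamma_t^2(\bx)\ge1/8$. If $\beta\ge8$, the interval still contains $[0,1]$, and $m$ is arbitrary.

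\subsection{Estimation of $\mathcal H$}
We first estimate the reliability on the observed inputs. The next lemma is proved in Appendix \ref{app:lemma}.

\begin{lemma}\label{lem:cred}
Let $w_1,\dots,w_t\ge0$, $\lambda>0$ and $\rho\in(0,1)$ be $\F_t$-measurable. Put $r_i=\sigma\sqrt{2\lambda w_i}$ and $Z=\sum_{i\le t}w_i\1[f(\bs_i)\le h]$. Then each of the events
\[
Z>\sum_{i\le t}w_i\Phi_t(\bs_i;h+r_i)+\frac{\log(1/\rho)}{\lambda},\qquad
Z<\sum_{i\le t}w_i\Phi_t(\bs_i;h-r_i)-\frac{\log(1/\rho)}{\lambda}
\]
has $\PR_t$-probability at most $\rho$.
\end{lemma}

Define the constants
\begin{equation}\label{eq:const}
n_0=\left\lceil\frac{2}{\epsilon^2}\log\frac{8N}{\delta}\right\rceil,\qquad
B=2n_0+\frac{256\Lambda N}{\delta},\qquad M=\frac{2NB}{\delta},
\end{equation}
and the sequences
\[
\rho_n=\min\left\{1,\ \frac{\delta}{4N}+\frac nM\right\}\quad(n\ge0),\qquad
\tau_n=\sigma\sqrt{\frac{8\log(1/\rho_n)}{\epsilon n}}\quad(n\ge1).
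\]
Let $I_t(\bx)=\{i\le t\mid\bx_i=\bx\}$. When $n=|I_t(\bx)|\ge n_0$, our interval is
\begin{equation}\label{eq:Q}
Q_t(\bx)=[l_t(\bx),u_t(\bx)]=\Biggl[\frac1n\sum_{i\in I_t(\bx)}\Phi_t(\bs_i;h-\tau_n)-\frac{3\epsilon}4,\ \ \frac1n\sum_{i\in I_t(\bx)}\Phi_t(\bs_i;h+\tau_n)+\frac{3\epsilon}4\Biggr].
\end{equation}
It comes from Lemma \ref{lem:cred} with weights $1/n$ on $I_t(\bx)$, $\rho=\rho_n$ and $\lambda=4\epsilon^{-1}\log(1/\rho_n)$. The lemma accounts for $\epsilon/4$ of the margin, and the remaining $\epsilon/2$ covers the sampling error.

The error level $\rho_n$ \emph{increases} with $n$. A point that needs very many evaluations is rare under the prior, so it may be given a larger posterior error. This is what makes the expected cost proportional to $1/\delta$ with no logarithmic factor.

\subsection{Acquisition function}
\subsubsection{Arbitrary acquisition function and unknown input distribution}
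Algorithm \ref{alg:main} accepts any acquisition function (AF), randomised or not, that selects an unclassified point on the basis of the past. One example is the AF of \cite{IIT19} restricted to the unclassified set. No random exploration is needed. The interval \eqref{eq:Q} does not involve $g_\bx$, so the input densities need not be known or modelled. If they are known, an optional step keeps the interval \eqref{eq:old} in use, and easy points can then be classified early.

\begin{algorithm}[t]
\caption{IU-rLSE with an arbitrary AF}\label{alg:main}
\begin{algorithmic}
\STATE $\U\leftarrow\X$, $\hH\leftarrow\emptyset$, $\hL\leftarrow\emptyset$, $t\leftarrow0$
\WHILE{$\U\ne\emptyset$}
\STATE $t\leftarrow t+1$; select $\bx_t\in\U$ by the AF; observe $(\bs_t,y_t)$; update the GP
\STATE Apply \eqref{eq:rule} with $Q_t(\bx)$ to every $\bx\in\U$ such that $|I_t(\bx)|\ge n_0$
\STATE (Optional) Apply \eqref{eq:rule} with \eqref{eq:old} and $\beta=4N/\delta$ to the points still unclassified
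\STATE Remove the classified points from $\U$
\ENDWHILE
\ENSURE $\hH,\hL$
\end{algorithmic}
\end{algorithm}

\subsubsection{An acquisition function for overlapping input distributions}
On a fine grid of candidates, neighbouring points have similar input distributions and should share their observations. Suppose that the densities are known, and define
\[
\bar g(\bs)=\max_{\bx\in\X}g_\bx(\bs),\qquad W=\int_\D\bar g(\bs)\,d\bs\in[1,N].
\]
For example, if $\X\subset[0,1]^d$ and $g_\bx$ is the density of $\mathcal N(\bx,b^2\bm I)$, then $W\le(1+1/(b\sqrt{2\pi}))^d$ however fine the grid is. Put
\begin{gather*}
R=\lceil\log_2(4N/\delta)\rceil,\qquad \ell=\log(16NR/\delta),\qquad\lambda=4\ell/\epsilon,\qquad\Gamma=326\,\ell\Lambda W^2,\\
n_1=\lceil64\lambda W\epsilon^{-1}\log(32W/\epsilon)\rceil,\qquad M'=\max\{n_1,\lceil4R^2\Gamma/\delta^2\rceil\}.
\end{gather*}

Algorithm \ref{alg:overlap} works in batches. A batch is a list of candidates, with repetitions allowed, and $G$ denotes the sum of their densities. Define
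\[
w_\bx^G(\bs)=\frac{g_\bx(\bs)}{G(\bs)+\lambda g_\bx(\bs)},\qquad
r_\bx^G(\bs)=\sigma\sqrt{2\lambda w_\bx^G(\bs)},\qquad
c_\bx^G=\lambda\int_\D w_\bx^G\,g_\bx\,d\bs,
\]
with $0/0=0$. The batch is built greedily from the AF
\[
a_t(\bx\mid G)=\int_\D\PR_t\bigl(|f(\bs)-h|\le r_\bx^G(\bs)\bigr)\,g_\bx(\bs)\,d\bs+4c_\bx^G.
\]
Once the batch has been evaluated, at the trials $i\in I$, and the GP has been updated, the interval for $p^*_\bx$ has the endpoints
\begin{equation}\label{eq:Q2}
\sum_{i\in I}w_\bx^G(\bs_i)\,\Phi_t\bigl(\bs_i;h\pm r_\bx^G(\bs_i)\bigr)\pm\Bigl(2c_\bx^G+\frac\epsilon2\Bigr).
\end{equation}

\begin{algorithm}[t]
\caption{IU-rLSE with shared observations}\label{alg:overlap}
\begin{algorithmic}
\STATE $\U\leftarrow\X$, $\hH\leftarrow\emptyset$, $\hL\leftarrow\emptyset$, $t\leftarrow0$
\FOR{at most $R$ rounds, as long as $\U\neq\emptyset$}
\STATE Start an empty batch; $G\leftarrow0$
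\WHILE{$\max_{\bx\in\U}a_t(\bx\mid G)>\epsilon/2$}
\STATE Append a maximiser $\bx$ to the batch; $G\leftarrow G+g_\bx$
\STATE If the batch has $M'$ entries, \emph{abort}: put $\U$ in $\hL$ and stop
\ENDWHILE
\STATE Evaluate each entry of the batch once; update $t$ and the GP
\STATE Apply \eqref{eq:rule} with \eqref{eq:Q2} to every $\bx\in\U$; remove the classified points from $\U$
\ENDFOR
\STATE Put the remaining points of $\U$ in $\hL$
\ENSURE $\hH,\hL$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Result}\label{sec:theory}
We use the misclassification loss of \cite{IIT19},
\[
e_\alpha(\bx)=\begin{cases}\max\{0,p^*_\bx-\alpha\}&\text{if }\bx\in\hL,\\ \max\{0,\alpha-p^*_\bx\}&\text{if }\bx\in\hH.\end{cases}
\]
An algorithm is \emph{$(\epsilon,\delta)$-accurate} if it stops almost surely and $\PR(\max_{\bx\in\X}e_\alpha(\bx)\le\epsilon)\ge1-\delta$. The first two theorems hold for every kernel satisfying (A), all input densities, all $h$ and $\alpha$, and every AF, with or without the optional step.

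\begin{theorem}\label{thm:acc}
Algorithm \ref{alg:main} is $(\epsilon,\delta)$-accurate.
\end{theorem}
See Appendix \ref{app:acc} for the proof. The next theorem is our main upper bound. Let $T_\bx$ be the number of trials at which $\bx$ is selected.

\begin{theorem}\label{thm:conv}
Algorithm \ref{alg:main} has the following properties.
\begin{enumerate}
\item[(i)] For every $\bx\in\X$, we always have $T_\bx\le\lceil M\rceil$, and $\E[T_\bx]\le B$. In particular,
\[
\E[T]\le\frac{256\,\sigma^2N^2}{v\,\epsilon^3\delta}+2N\left\lceil\frac{2}{\epsilon^2}\log\frac{8N}{\delta}\right\rceil.
\]
\item[(ii)] Let $\Delta>0$. With probability at least $1-\delta$, every $\bx$ with $\int_\D\1[|f(\bs)-h|\le\Delta]\,g_\bx(\bs)\,d\bs\le\epsilon/8$ satisfies
\[
T_\bx\le\left\lceil32\left(\frac1{\epsilon^2}+\frac{\sigma^2}{\epsilon\Delta^2}\right)\log\frac{8N}\delta\right\rceil.
\]
\end{enumerate}
\end{theorem}
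See Appendix \ref{app:conv} for the proof. For fixed $\sigma^2/v$, part (i) and Markov's inequality give $T=O(N^2\epsilon^{-3}\delta^{-2})$ with probability $1-\delta$. Compared with the bounds quoted in Section \ref{sec:intro}, the power of $1/\epsilon$ is smaller and $\kappa_T$ has disappeared, although the inputs cannot be controlled. Part (ii) shows that the polynomial dependence on $1/\delta$ is caused by realisations of $f$ that stay very close to $h$ on a set of input probability of order $\epsilon$. The algorithm does not need to know $\Delta$.

The bound on $\E[T]$ cannot be improved.

\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,1)$ there is $c_\alpha>0$ with the following property. Let $N\ge1$, $\sigma,v>0$ and $\epsilon,\delta\in(0,c_\alpha]$. There is an instance with $N$ candidates, a compact $\D\subset\R$, Lebesgue input densities, $h=0$ and a continuous kernel with $k(\bs,\bs)\equiv v$, on which every $(\epsilon,\delta)$-accurate algorithm satisfies
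\[
\E[T]\ge c_\alpha\left(\frac{\sigma^2N^2}{v\,\epsilon^3\delta}+\frac N{\epsilon^2}\log\frac N\delta\right).
\]
This includes algorithms that know the kernel and the input densities.
\end{theorem}
See Appendix \ref{app:lower} for the proof. The first term arises as follows. The label of a candidate can hinge on one region of input probability about $\epsilon$, on which $f$ is constant and within about $\epsilon\sqrt v$ of $h$. With probability of order $\delta$, one of the $N$ candidates has such a region at distance only $\epsilon\delta\sqrt v/N$ from $h$. Deciding its sign takes $\sigma^2N^2/(v\epsilon^2\delta^2)$ visits, and each visit costs $1/\epsilon$ trials.

Finally, overlap of the input distributions reduces $N$ to $W$.

\begin{theorem}\label{thm:overlap}
For every kernel satisfying (A), Algorithm \ref{alg:overlap} is $(\epsilon,\delta)$-accurate, and for an absolute constant $C$,
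\[
\E[T]\le Rn_1+\frac{4R^2\Gamma}{\delta}
\le C\left(\frac{\sigma^2W^2}{v\,\epsilon^3\delta}\log^3\frac{2N}\delta+\frac W{\epsilon^2}\log\frac{2W}\epsilon\,\log^2\frac{2N}\delta\right).
\]
\end{theorem}
See Appendix \ref{app:overlap} for the proof. The dependence on $W$ is optimal up to the logarithmic factors. Indeed, take the instance of Theorem \ref{thm:lower} with $N_0\le N$ candidates, and add $N-N_0$ candidates that copy one of its input densities. Then $W\le N_0$, and the lower bound for $N_0$ candidates still applies.

\section{Conclusion}
For fixed $\alpha$ and small $\epsilon,\delta$, the worst-case expected number of evaluations for IU-rLSE is of exact order $\sigma^2N^2/(v\epsilon^3\delta)+N\epsilon^{-2}\log(N/\delta)$. This order is attained by changing the classification rule, whichever AF is used to select among the unclassified points. As in \cite{IIT19}, the guarantees are averages over a correctly specified prior. Particular priors may need fewer evaluations. We have not optimised the constants or evaluated the methods numerically, and the exact logarithmic factors in Theorem \ref{thm:overlap} remain open.

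\begin{thebibliography}{99}
\bibitem{Bect19} Bect, J., Bachoc, F., and Ginsbourger, D. (2019). A supermartingale approach to Gaussian process based sequential design of experiments. \emph{Bernoulli}, 25(4A). arXiv:1608.01118.
\bibitem{Bryan06} Bryan, B., Nichol, R.~C., Genovese, C.~R., Schneider, J., Miller, C.~J., and Wasserman, L. (2006). Active learning for identifying function threshold boundaries. \emph{Advances in Neural Information Processing Systems}.
\bibitem{Echard11} Echard, B., Gayton, N., and Lemaire, M. (2011). AK-MCS: An active learning reliability method combining Kriging and Monte Carlo simulation. \emph{Structural Safety}, 33(2):145--154.
\bibitem{Fan91} Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics}, 19(3):1257--1272.
\bibitem{Gotovos13} Gotovos, A., Casati, N., Hitz, G., and Krause, A. (2013). Active learning for level set estimation. \emph{IJCAI}.
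\bibitem{Inatsu25} Inatsu, Y. (2025). Bayesian optimization of robustness measures under input uncertainty: A randomized Gaussian process upper confidence bound approach. arXiv:2504.03172.
\bibitem{Inatsu21} Inatsu, Y., Iwazaki, S., and Takeuchi, I. (2021). Active learning for distributionally robust level-set estimation. \emph{ICML}. arXiv:2102.04000.
\bibitem{Inatsu22} Inatsu, Y., Takeno, S., Karasuyama, M., and Takeuchi, I. (2022). Bayesian optimization for distributionally robust chance-constrained problem. \emph{ICML}. arXiv:2201.13112.
\bibitem{Ishibashi25} Ishibashi, H., Matsui, K., Kutsukake, K., and Hino, H. (2025). An $(\epsilon,\delta)$-accurate level set estimation with a stopping criterion. arXiv:2503.20272.
\bibitem{IIT19} Iwazaki, S., Inatsu, Y., and Takeuchi, I. (2019). Bayesian experimental design for finding reliable level set under input uncertainty. arXiv:1910.12043. Journal version: \emph{IEEE Access}, 8:203982--203993, 2020.
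\bibitem{IIT21} Iwazaki, S., Inatsu, Y., and Takeuchi, I. (2021). Bayesian quadrature optimization for probability threshold robustness measure. \emph{Neural Computation}, 33(12). arXiv:2006.11986.
\bibitem{Kaufmann16} Kaufmann, E., Capp\'e, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. \emph{Journal of Machine Learning Research}, 17(1):1--42.
\bibitem{Marton96} Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration. \emph{Annals of Probability}, 24(2):857--866.
\bibitem{Neu15} Neu, G. (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. \emph{Advances in Neural Information Processing Systems}.
\bibitem{Sorokin23} Sorokin, A.~G. and Rao, V. (2023). Credible intervals for probability of failure with Gaussian processes. arXiv:2311.07733.
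\bibitem{Srinivas10} Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. \emph{ICML}.
\bibitem{Talagrand96} Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis}, 6(3):587--600.
\bibitem{Veach95} Veach, E. and Guibas, L.~J. (1995). Optimally combining sampling techniques for Monte Carlo rendering. \emph{SIGGRAPH}.
\bibitem{Xie23} Xie, T., Foster, D.~J., Bai, Y., Jiang, N., and Kakade, S.~M. (2023). The role of coverage in online reinforcement learning. \emph{ICLR}.
\bibitem{Zanette18} Zanette, A., Zhang, J., and Kochenderfer, M.~J. (2018). Robust super-level set estimation using Gaussian processes. \emph{ECML PKDD}.
\end{thebibliography}

\appendix
\section{Derivation of Proposed Method}\label{app:lemma}
Talagrand's inequality \cite{Talagrand96} states the following. If $\nu$ is a probability measure on $\R^t$, there is a coupling of $\bm\xi\sim\mathcal N(\bm0,\bm I)$ and $\bm\xi'\sim\nu$ with $\E\|\bm\xi-\bm\xi'\|^2\le2\,\mathrm{KL}(\nu\,\|\,\mathcal N(\bm0,\bm I))$. We use it to prove a slightly more general form of Lemma \ref{lem:cred}.

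\begin{lemma}\label{lem:general}
Let $w_i,\lambda,\rho,r_i$ be as in Lemma \ref{lem:cred}. Let $A_i\subset A_i'$ be $\F_t$-measurable intervals such that $|a-b|\ge r_i$ whenever $a\in A_i$ and $b\notin A_i'$. For $\bm z\in\R^t$ put
\[
F(\bm z)=\sum_iw_i\1[z_i\in A_i],\qquad F'(\bm z)=\sum_iw_i\1[z_i\in A'_i],
\]
and let $\bm f=(f(\bs_i))_{i\le t}$. Then each of the events
\[
F(\bm f)>\E_t[F'(\bm f)]+\lambda^{-1}\log(1/\rho),\qquad
F'(\bm f)<\E_t[F(\bm f)]-\lambda^{-1}\log(1/\rho)
\]
has $\PR_t$-probability at most $\rho$.
\end{lemma}

\begin{proof}
We work conditionally on $\F_t$. The covariance matrix of $\bm f$ is
\[
\bm\Sigma=\bm K_t-\bm K_t(\bm K_t+\sigma^2\bm I)^{-1}\bm K_t=\sigma^2\bm K_t(\bm K_t+\sigma^2\bm I)^{-1}\preceq\sigma^2\bm I.
\]
Represent $\bm f$ as $\E_t[\bm f]+\bm\Sigma^{1/2}\bm\xi$ with $\bm\xi$ standard normal. Fix one of the two events, and suppose that it has probability $q>0$. The law of $\bm\xi$ conditioned on this event has divergence $\log(1/q)$ from $\mathcal N(\bm0,\bm I)$. Hence $\bm f$ can be coupled with a vector $\tilde{\bm f}$, distributed as $\bm f$ conditioned on the event, so that
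\[
\E_t\|\bm f-\tilde{\bm f}\|^2\le2\sigma^2\log(1/q).
\]
If $a_i\in A_i$ and $b_i\notin A_i'$, then $(a_i-b_i)^2\ge2\sigma^2\lambda w_i$. Therefore, for all $\bm a,\bm b\in\R^t$,
\begin{equation}\label{eq:pointwise}
F(\bm a)\le F'(\bm b)+\frac{\|\bm a-\bm b\|^2}{2\sigma^2\lambda}.
\end{equation}
For the first event, take expectations in \eqref{eq:pointwise} with $(\bm a,\bm b)=(\tilde{\bm f},\bm f)$. This gives
\[
\E_t[F'(\bm f)]+\lambda^{-1}\log(1/\rho)<\E_t[F(\tilde{\bm f})]\le\E_t[F'(\bm f)]+\lambda^{-1}\log(1/q).
\]
For the second event, take $(\bm a,\bm b)=(\bm f,\tilde{\bm f})$. This gives
\[
\E_t[F(\bm f)]-\lambda^{-1}\log(1/q)\le\E_t[F'(\tilde{\bm f})]<\E_t[F(\bm f)]-\lambda^{-1}\log(1/\rho).
\]
In both cases $q<\rho$.
\end{proof}

The first claim of Lemma \ref{lem:cred} is the case $A_i=(-\infty,h]$, $A_i'=(-\infty,h+r_i]$. The second is the case $A_i=(-\infty,h-r_i]$, $A_i'=(-\infty,h]$.

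\section{Proof of Theorem \ref{thm:acc}}\label{app:acc}
In this appendix and the next, we realise the inputs as follows. For each $\bx$, draw an i.i.d.\ sequence $\bs_{\bx,1},\bs_{\bx,2},\dots$ from $g_\bx$, independently of $f$, the noise and the other sequences. The $i$th selection of $\bx$ receives the input $\bs_{\bx,i}$. This does not change the law of the run. We use Theorem \ref{thm:conv}(i), whose proof does not rely on the present appendix.

\begin{proof}
Fix $\bx$, and let $\hat p_n=n^{-1}\sum_{i\le n}\1[f(\bs_{\bx,i})\le h]$. Given $f$, the summands are i.i.d.\ Bernoulli with mean $p^*_\bx$. By Hoeffding's lemma, the two processes $\exp\{\pm2\epsilon n(\hat p_n-p^*_\bx)-n\epsilon^2/2\}$ are supermartingales starting at $1$. On the event
\[
S=\{|\hat p_n-p^*_\bx|>\epsilon/2\text{ for some }n\ge n_0\},
\]
one of them exceeds $\exp(n_0\epsilon^2/2)\ge8N/\delta$. Ville's maximal inequality gives $\PR(S)\le\delta/(4N)$.

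Let $C_t\in\F_t$ be the event that $\bx$ is classified at trial $t$. On $C_t$ we have $T_\bx=|I_t(\bx)|=:n$. Define an event $V_t\subset C_t$ according to how $\bx$ was classified:
\begin{itemize}
\item if $Q_t(\bx)$ put it in $\hH$, then $V_t$ is the event $\hat p_n<l_t(\bx)+\epsilon/2$;
\item if $Q_t(\bx)$ put it in $\hL$, then $V_t$ is the event $\hat p_n>u_t(\bx)-\epsilon/2$;
\item if the optional step classified it, then $V_t$ is the event that \eqref{eq:old} misses $p^*_\bx$.
\end{itemize}
By \eqref{eq:rule}, we have $\{e_\alpha(\bx)>\epsilon\}\subset S\cup\bigcup_tV_t$.

On $C_t$ we have $\PR_t(V_t)\le\rho_n$. In the first two cases this is Lemma \ref{lem:cred} if $\rho_n<1$, and it is trivial if $\rho_n=1$. In the third case it follows from $1/\beta=\delta/(4N)\le\rho_n$. Summing over $t$ and using $\E[T_\bx]\le B$, we obtain
\[
\PR(e_\alpha(\bx)>\epsilon)\le\frac\delta{4N}+\E[\rho_{T_\bx}]\le\frac\delta{2N}+\frac BM=\frac\delta N.
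\]
A union bound over $\X$ finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}
\subsection{Preparation of the proof}
Fix $\bx$ and $n\ge n_0$. Let $\theta$ be the trial at which $\bx$ is selected for the $n$th time, with $\theta=\infty$ if there is no such trial. For $r\ge0$ let
\[
b_n(r)=\frac1n\sum_{i\le n}\1[|f(\bs_{\bx,i})-h|\le r].
\]
If $\theta=t$, the width of $Q_t(\bx)$ is $\E_t[b_n(\tau_n)]+3\epsilon/2$. If moreover $T_\bx>n$, then $\bx$ was left unclassified at trial $t$, so this width exceeds $2\epsilon$. Therefore
\begin{equation}\label{eq:band}
\{T_\bx>n\}\subset\bigcup_tH_t,\qquad H_t=\{\theta=t,\ \E_t[b_n(\tau_n)]>\epsilon/2\}\in\F_t.
\end{equation}
The events $H_t$ are disjoint.

\begin{lemma}\label{lem:tail}
For every $n\ge n_0$, we have $\PR(T_\bx>n)\le8\sqrt{\Lambda\log(1/\rho_n)/(\pi n)}$.
\end{lemma}
\begin{proof}
By \eqref{eq:band} and the tower property,
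\[
\frac\epsilon2\,\PR(T_\bx>n)\le\sum_t\E\bigl[\1_{H_t}\E_t[b_n(\tau_n)]\bigr]=\sum_t\E[\1_{H_t}b_n(\tau_n)]\le\E[b_n(\tau_n)].
\]
The inputs $\bs_{\bx,i}$ are independent of $f$, so (A) gives $\E[b_n(\tau_n)]\le2\tau_n/\sqrt{2\pi v}$. Substituting the definition of $\tau_n$ proves the claim.
\end{proof}

\subsection{Proof of the theorem}
\begin{proof}
(i) For $n=\lceil M\rceil\ge n_0$ we have $\rho_n=1$ and $\tau_n=0$. The interval then has width $3\epsilon/2$, so $T_\bx\le\lceil M\rceil$.

For $1\le n<M$ we have $\rho_n\ge n/M$. The function $u\mapsto\sqrt{\log(M/u)/u}$ decreases on $(0,M]$. With the substitution $u=Me^{-y}$, its integral is
\[
\sqrt M\int_0^\infty\sqrt y\,e^{-y/2}\,dy=\sqrt{2\pi M}.
\]
Lemma \ref{lem:tail}, the definitions \eqref{eq:const} and the inequality of arithmetic and geometric means now give
\[
\E[T_\bx]=\sum_{n\ge0}\PR(T_\bx>n)\le n_0+8\sqrt{2\Lambda M}
=n_0+16\sqrt{\frac{\Lambda NB}\delta}\le n_0+\frac{128\Lambda N}\delta+\frac B2=B.
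\]
Summing over $\bx$ gives the bound on $\E[T]$.

(ii) Let $n\ge n_0$ be the integer in the statement. Put $\rho=\delta/(4N)$, $\lambda=4\epsilon^{-1}\log(1/\rho)$ and $r=\sigma\sqrt{2\lambda/n}$. Then $\tau_n\le r\le\Delta/2$. On $H_t$, apply the second claim of Lemma \ref{lem:general} with weights $1/n$ on $I_t(\bx)$ and zero elsewhere, $A_i=[h-r,h+r]$ and $A'_i=[h-\Delta,h+\Delta]$. With $\PR_t$-probability at least $1-\rho$,
\[
b_n(\Delta)\ge\E_t[b_n(r)]-\epsilon/4>\epsilon/4.
\]
Hence $\PR(T_\bx>n,\ b_n(\Delta)\le\epsilon/4)\le\delta/(4N)$. On the other hand, given any $f$ for which $\bx$ satisfies the hypothesis of (ii), Hoeffding's inequality bounds the probability of $b_n(\Delta)>\epsilon/4$ by $\exp(-n\epsilon^2/32)\le\delta/(8N)$. A union bound over $\X$ proves (ii).
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\subsection{Preparation of the proof}
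Dividing $f$ and the noise by $\sqrt v$, we may assume $v=1$. We first treat $\alpha=1/2$, with $h=0$.

For an integer $m$, let $\D$ be a union of $Nm$ disjoint closed unit intervals. We call them cells and index them by $(\bx,j)\in\X\times\{1,\dots,m\}$. The density $g_\bx$ is uniform on the $m$ cells of $\bx$. The function $f$ takes a constant value $f_{\bx,j}$ on each cell, and these values will be jointly Gaussian, centred and of variance one. Thus $\D$ is compact and the kernel is continuous. In the next two lemmas, ``small'' means below an absolute constant, and $c,c_1$ are positive absolute constants.

\begin{lemma}\label{lem:lb1}
For $\alpha=1/2$ and small $\epsilon,\delta$, there is such an instance on which every $(\epsilon,\delta)$-accurate algorithm has $\E[T]\ge c\,\sigma^2N^2/(\epsilon^3\delta)$.
\end{lemma}

\begin{proof}
Choose an odd $m$ with $1/(4\epsilon)\le m<1/(2\epsilon)$, and let $\eta=1/(4m)$. Let $\omega=(U_\bx,V_\bx,\xi_{\bx,j})_{\bx,j}$ consist of independent standard normal variables, and set
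\[
Z_{\bx,j}=U_\bx+\frac jmV_\bx+\eta\,\xi_{\bx,j},\qquad f_{\bx,j}=\frac{(-1)^jZ_{\bx,j}}{\sqrt{1+(j/m)^2+\eta^2}}.
\]

\emph{Step 1: one cell decides the label.}
For $0<\tau\le\eta$ and $J\in\{1,\dots,m\}$, let $E_{\bx,J}$ be the event that
\[
1\le V_\bx\le2,\qquad|U_\bx+JV_\bx/m|\le\eta,\qquad|\xi_{\bx,j}|<3|j-J|\ \text{ for all }j\ne J,\qquad0<|Z_{\bx,J}|\le\tau.
\]
For fixed $\bx$ these events are disjoint in $J$, because $V_\bx/m\ge4\eta$. On $E_{\bx,J}$ and for $j\ne J$,
\[
|Z_{\bx,j}-(j-J)V_\bx/m|<\eta+3\eta|j-J|\le|j-J|V_\bx/m,
\]
so $Z_{\bx,j}$ has the sign of $j-J$. The cells $j\neq J$ with $f_{\bx,j}<0$ are therefore the even $j<J$ and the odd $j>J$. For either parity of $J$ there are exactly $(m-1)/2$ of them. Hence $p^*_\bx=\frac12+\frac1{2m}$ if $f_{\bx,J}<0$, and $p^*_\bx=\frac12-\frac1{2m}$ if $f_{\bx,J}>0$. Since $1/(2m)>\epsilon$, exactly one label has loss at most $\epsilon$, and the sign of $f_{\bx,J}$ determines it.

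\emph{Step 2: the probability of such a cell.}
Let $\phi$ be the standard normal density. Given $V_\bx\in[1,2]$, the second condition puts $U_\bx$ in an interval of length $2\eta$ inside $[-3,3]$. Given both variables, the fourth condition puts $\xi_{\bx,J}$, up to one point, in an interval of length $2\tau/\eta$ inside $[-2,2]$. The third condition is independent of the others. By Chebyshev's inequality it has probability at least $1-2\sum_{i\ge1}(3i)^{-2}>1/2$. Therefore
\[
\PR(E_{\bx,J})\ge c_1\tau,\qquad c_1=2\{\Phi(2)-\Phi(1)\}\phi(3)\phi(2).
\]
Take $\tau=70\delta/(c_1Nm)$, which is at most $\eta$ for small $\delta$. Let $E=\bigcup_{\bx,J}E_{\bx,J}$. Disjointness in $J$ and independence over $\bx$ give $\PR(E)\ge1-e^{-70\delta}\ge35\delta$.

\emph{Step 3: flipping the cell.}
Order $\X$. For $\omega\in E$, take the first $\bx$ for which some $E_{\bx,J}$ holds, and change $\xi_{\bx,J}$ so that $Z_{\bx,J}$ becomes $-Z_{\bx,J}$. Call the result $\omega'$. The map $\omega\mapsto\omega'$ leaves the selected pair $(\bx,J)$ unchanged, is an involution of $E$, and preserves Lebesgue measure. Both values of $\xi_{\bx,J}$ lie in $[-2,2]$, so the map changes the Gaussian density by a factor of at most $e^2$.

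Call $\omega$ bad if, given $\omega$, the algorithm has $\max_\bx e_\alpha(\bx)>\epsilon$ with probability greater than $1/4$, or runs forever with positive probability. By Markov's inequality the bad set has probability at most $4\delta$. Hence the set $E^*$ of $\omega\in E$ for which neither $\omega$ nor $\omega'$ is bad satisfies
\[
\PR(E^*)\ge(35-4-4e^2)\delta\ge\delta.
\]

\emph{Step 4: change of measure.}
We use \cite[Lemma 1]{Kaufmann16}. Consider two bandit models with mutually absolutely continuous arm laws $\nu_\bx,\nu'_\bx$, an almost surely finite stopping time, and an event $A$ determined at that time. Then
\[
\sum_\bx\E_\nu[T_\bx]\,\mathrm{KL}(\nu_\bx\|\nu'_\bx)\ge\mathrm{kl}(\PR_\nu(A),\PR_{\nu'}(A)),
\]
where $\mathrm{kl}$ is the binary divergence.

Let $\omega\in E^*$, with selected pair $(\bx,J)$. Take as arm laws the laws of $(\bs,y)$ under $\omega$ and $\omega'$. They differ only at $\bx$, where the divergence is $(2f_{\bx,J})^2/(2m\sigma^2)\le2\tau^2/(m\sigma^2)$. Let $A$ be the event that $\bx$ receives the label that is correct under $\omega$. By Step 1, $A$ has probability at least $3/4$ under $\omega$ and at most $1/4$ under $\omega'$. Since $\mathrm{kl}(3/4,1/4)>1/2$, we get $\E[T\mid\omega]\ge m\sigma^2/(4\tau^2)$. Therefore
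\[
\E[T]\ge\frac{\delta m\sigma^2}{4\tau^2}=\frac{c_1^2}{4\cdot70^2}\,\frac{\sigma^2N^2m^3}{\delta},
\]
and $m\ge1/(4\epsilon)$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:lb2}
For $\alpha=1/2$ and small $\epsilon,\delta$, there is such an instance on which every $(\epsilon,\delta)$-accurate algorithm has $\E[T]\ge c\,N\epsilon^{-2}\log(N/\delta)$.
\end{lemma}

\begin{proof}
Let $m=\lfloor\log(N/\delta)/(44\epsilon^2)\rfloor$, and let the $f_{\bx,j}$ be independent. We may assume $\epsilon\le1/8$ and $m\ge256$. Put $a=2\epsilon m+2\sqrt m$.

\emph{Step 1: a binomial tail.}
Let $m/2\le n\le m$, and let $q_n$ be the probability that a sum of $n$ independent fair signs exceeds $a$. Compare with independent signs of mean $b=(a+2\sqrt n)/n\le4\epsilon+8/\sqrt m\le1$. By Chebyshev's inequality, their sum exceeds $a$ with probability at least $3/4$. Their divergence from the fair signs is at most $nb^2\le16\epsilon^2m+64$. The data processing inequality gives
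\[
\tfrac34\log(1/q_n)-\log2\le16\epsilon^2m+64.
\]
Hence, for small $\delta$,
\begin{equation}\label{eq:qn}
q_n\ge e^{-87-22\epsilon^2m}\ge e^{-87}\sqrt{\delta/N}\ge64\delta/N.
\end{equation}

\emph{Step 2: candidates with many unvisited cells.}
Generate the value of each cell when it is first visited, and generate the remaining values after the algorithm stops. Give a cell the sign $+1$ if its value is at most $0$, and $-1$ otherwise. For each $\bx$, the signs in order of generation are independent and fair. Write $S_{\bx,i}$ for their partial sums, so that $p^*_\bx=\frac12+S_{\bx,m}/(2m)$.

Let $D_\bx\le T_\bx$ be the number of cells of $\bx$ visited by the end of the run. Call $\bx$ open if $D_\bx\le m/2$ and $|S_{\bx,D_\bx}|\le2\sqrt m$. Condition on the run and on the values of all visited cells. An open point has loss greater than $\epsilon$ whenever the sum of its remaining signs exceeds $a$ in the direction opposite to its label. These events are conditionally independent, and each has probability at least $64\delta/N$ by \eqref{eq:qn}. If at least $N/4$ points are open, the conditional failure probability is therefore at least $1-e^{-16\delta}\ge8\delta$. Accuracy implies
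\[
\PR(\text{at least $N/4$ points are open})\le1/8.
\]

By Kolmogorov's inequality, $\max_i|S_{\bx,i}|>2\sqrt m$ has probability at most $1/4$ for each $\bx$. By Markov's inequality, with probability at least $1/2$ this happens for at most $N/2$ points. If in addition $T\le Nm/8$, then at most $N/4$ points have $D_\bx>m/2$, so at least $N/4$ points are open. Thus $\PR(T\le Nm/8)\le1/2+1/8$, and $\E[T]\ge3Nm/64$.
\end{proof}

\subsection{Proof of the theorem}
\begin{proof}
For $\alpha=1/2$, choose whichever of Lemmas \ref{lem:lb1} and \ref{lem:lb2} gives the larger bound. That bound is at least half of the sum of the two.

For $\alpha\neq1/2$, let $\chi=2\min\{\alpha,1-\alpha\}$. Start from the hard instance for level $1/2$ and parameters $(\epsilon/\chi,2\delta)$, with reliabilities $p'_\bx$. Add one cell carrying an independent standard normal value $\zeta$. Let each input fall in the new cell with probability $1-\chi$, and follow its old law otherwise. Let $A=\{\zeta\le0\}$ if $\alpha>1/2$, and $A=\{\zeta>0\}$ if $\alpha<1/2$. Then $\PR(A)=1/2$, and on $A$ we have
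\[
p^*_\bx-\alpha=\chi\,(p'_\bx-1/2).
\]
An $(\epsilon,\delta)$-accurate algorithm for the new instance can be run on the old one, by drawing $\zeta$ conditionally on $A$ and simulating the visits to the new cell. The resulting algorithm is $(\epsilon/\chi,2\delta)$-accurate and makes at most $\E[T\mid A]\le2\E[T]$ evaluations in expectation. The case $\alpha=1/2$ now gives the claim, with a constant depending only on $\alpha$.
\end{proof}

\section{Proof of Theorem \ref{thm:overlap}}\label{app:overlap}
\subsection{Preparation of the proof}
Consider one round. Let $n^*\le\infty$ be the length that its batch would reach without the limit $M'$. Set $n^*=0$ if the round is not started.

\begin{lemma}\label{lem:batch}
For every integer $n\ge n_1$, we have $\PR(n^*\ge n)\le\sqrt{\Gamma/n}$.
\end{lemma}

\begin{proof}
Suppose that the round starts after trial $t$ and that $n^*\ge n$. Let $g_1,\dots,g_n$ be the densities of the first $n$ entries, and let $G_i=g_1+\dots+g_i$. Write $w_i,r_i,c_i$ for the quantities $w^G_\bx,r^G_\bx,c^G_\bx$ of the $i$th entry with $G=G_{i-1}$. Each entry had an AF value above $\epsilon/2$ when it was appended, so
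\begin{equation}\label{eq:sum}
\frac{\epsilon n}2<\E_t\int_\D\sum_{i\le n}g_i\,\1[|f-h|\le r_i]\,d\bs+4\sum_{i\le n}c_i.
\end{equation}

We bound the first term. Since $\lambda\ge1$, at any $\bs$ with $g_i>0$ and $|f-h|\le r_i$ we have $G_i\,(f-h)^2\le2\sigma^2\lambda\bar g$. The $g_i$ are the increments of the nondecreasing sequence $G_i$, and $G_n\le n\bar g$. So the first term is at most $\E_t[Y]$, where
\[
Y=\int_\D\bar g\,\min\left\{n,\frac{2\sigma^2\lambda}{(f-h)^2}\right\}d\bs.
\]

We bound the second term. Where $\bar g>0$, we have $w_i\le\bar g/(G_{i-1}+\lambda\bar g)$. Using $y\le2\log(1+y)$ for $0\le y\le1$, we obtain
\[
\sum_{i\le n}g_iw_i\le\bar g\sum_{i\le n}\frac{g_i}{G_{i-1}+\lambda\bar g}
\le2\bar g\sum_{i\le n}\log\frac{G_i+\lambda\bar g}{G_{i-1}+\lambda\bar g}\le2\bar g\log(1+n/\lambda).
\]
The second term is therefore at most $8\lambda W\log(1+n/\lambda)$. Let $K=32W/\epsilon\ge32$. The inequality $K\log(1+y)\le y$ holds at $y=2K\log K$, because $1+2K\log K\le K^2$, and hence for all larger $y$. Since $n/\lambda\ge2K\log K$, the second term is at most $\epsilon n/4$.

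Thus \eqref{eq:sum} implies $\E_t[Y]>\epsilon n/4$. The start of the round is a stopping time, so summing over $t$ as in Lemma \ref{lem:tail} gives $\PR(n^*\ge n)\le4\E[Y]/(\epsilon n)$. By (A) and the identity $\int_\R\min\{n,a/u^2\}\,du=4\sqrt{an}$, we have $\E[Y]\le4W\sigma\sqrt{\lambda n/(\pi v)}$. Hence
\[
\PR(n^*\ge n)\le32W\sqrt{\frac{\ell\Lambda}{\pi n}}\le\sqrt{\Gamma/n}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:round}
Suppose that a round starts after trial $t$, that it does not abort, and that $\bx\in\U$. Given $\F_t$, the interval \eqref{eq:Q2} misses $p^*_\bx$ with probability at most $4e^{-\ell}$, and $\bx$ stays unclassified with probability at most $1/2$.
\end{lemma}

\begin{proof}
The batch is $\F_t$-measurable. Write $w,r,c$ for $w^G_\bx,r^G_\bx,c^G_\bx$ with the final $G$, and let $t'$ be the last trial of the batch. Put $Z=\sum_{i\in I}w(\bs_i)\1[f(\bs_i)\le h]$.

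Given $\F_t$ and $f$, the summands of $Z$ are independent and lie in $[0,1/\lambda]$. Since $Gw=g_\bx(1-\lambda w)$, the conditional mean
\[
\bar Z=\int_\D Gw\,\1[f\le h]\,d\bs
\]
lies in $[p^*_\bx-c,p^*_\bx]$. The second moments of the summands add up to at most $\int Gw^2\,d\bs\le c/\lambda$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ then gives $\E_t[e^{\pm\lambda(Z-\bar Z)}\mid f]\le e^{\lambda c}$. By Markov's inequality, outside an event of probability $2e^{-\ell}$,
\[
|Z-p^*_\bx|\le2c+\ell/\lambda=2c+\epsilon/4.
\]
Apply Lemma \ref{lem:cred} at trial $t'$, with $\rho=e^{-\ell}$ and with weights $w(\bs_i)$ on $I$ and zero elsewhere. Its margin is $\epsilon/4$ and its two events have total probability at most $2e^{-\ell}$. This proves the first claim.

The width of the interval is $b+4c+\epsilon$, where
\[
b=\sum_{i\in I}w(\bs_i)\,\PR_{t'}\bigl(|f(\bs_i)-h|\le r(\bs_i)\bigr).
\]
Given $\F_t$, the new inputs are independent of $f$. The tower property and $Gw\le g_\bx$ give
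\[
\E_t[b]+4c=\int_\D Gw\,\PR_t(|f-h|\le r)\,d\bs+4c\le a_t(\bx\mid G)\le\epsilon/2.
\]
The point stays unclassified only if $b+4c>\epsilon$. By Markov's inequality this has probability at most $1/2$.
\end{proof}

\subsection{Proof of the theorem}
\begin{proof}
A loss greater than $\epsilon$ requires one of three events.
\begin{itemize}
\item Some round aborts. By Lemma \ref{lem:batch}, this has probability at most $R\sqrt{\Gamma/M'}\le\delta/2$.
\item Some interval misses its target. By Lemma \ref{lem:round}, this has probability at most $4NRe^{-\ell}=\delta/4$.
\item Some point is unclassified after $R$ completed rounds. By Lemma \ref{lem:round}, this has probability at most $N2^{-R}\le\delta/4$.
\end{itemize}
The algorithm always stops within $RM'$ trials, so it is $(\epsilon,\delta)$-accurate.

A batch is evaluated only if $n^*<M'$. By Lemma \ref{lem:batch}, the expected number of evaluations in one round is at most
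\[
n_1+\sum_{n_1<n<M'}\sqrt{\Gamma/n}\le n_1+2\sqrt{\Gamma\cdot4R^2\Gamma/\delta^2}=n_1+\frac{4R\Gamma}\delta.
\]
There are at most $R$ rounds, which gives the first inequality of the theorem. The second follows because $R$ and $\ell$ are both $O(\log(2N/\delta))$.
\end{proof}

\end{document}
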